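# Asymptotic behavior of the minimum risk threshold under cycle spinning: a power law for piecewise smooth signals

Claude

*Autonomous unpublished manuscript*

## Abstract

For soft thresholding of a piecewise smooth signal in an orthogonal wavelet basis, the minimum risk threshold has order $\sqrt{\log N}$, where $N$ is the number of samples. This paper shows that this law fails when the estimate is averaged over all shifts of the basis (cycle spinning). Take any finite orthogonal filter with $p$ vanishing moments, and any piecewise analytic signal with a jump whose pieces are not all polynomials of degree below $p$. The minimum risk threshold then has exact order $(N/\log^{2p+1}N)^{1/(4p+4)}$, and the minimum risk has exact order $(N\log N)^{1/(2p+2)}/N$. This is smaller, by a power of $N$, than the ideal risk in every one of the bases being averaged.

We also determine the threshold and the risk for piecewise Lipschitz classes, and prove that cycle spinning raises the saturation order of wavelet shrinkage from $p$ to exactly $p+1/2$. Generalized cross validation, computed after reconstruction, attains the new rates without knowledge of the noise level.

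**Keywords:** Noise reduction, wavelet, thresholding, translation invariance, risk, saturation, generalized cross validation.

**AMS(MOS) Classification:** 62G08, 62G20, 42C40, 41A40, 65D10

## 1 Introduction

The performance of wavelet thresholding depends on the choice of the threshold, and the classical theory places it on the scale of the universal value $\sigma\sqrt{2\log N}$ [7]. Jansen and Bultheel [11] studied the threshold that actually minimizes the risk of soft thresholding in an orthogonal basis. They found the universal value for piecewise polynomials, and $\sqrt{2\alpha/(2\alpha+1)}$ times this value for piecewise Lipschitz $\alpha$ signals, provided that the wavelet has $p\ge\alpha$ vanishing moments. Their purpose was to justify generalized cross validation (GCV) [12]. They also argued that, for biorthogonal transforms, little is lost by measuring the error on the coefficients instead of on the reconstruction.

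In practice, thresholding is often combined with cycle spinning: the result is averaged over all shifts of the data or, equivalently, a non-decimated transform is used [6, 13]. We ask the same questions for this estimator. How does its minimum risk threshold behave, in which domain should the error be measured, and does GCV attain the minimum risk?

The observations are
$$y_n=f(n/N)+\sigma z_n,\qquad n=0,\dots,N-1,\qquad N=2^J,\tag{1}$$
with independent standard normal $z_n$ and fixed $\sigma>0$. We treat signals whose pieces are smoother than the number of vanishing moments, $\alpha>p$. For a piecewise analytic signal this is the case whatever finite filter is chosen. It turns out that the best threshold grows like a power of $N$, and that averaging changes the exponent of the risk. For the Haar wavelet and piecewise analytic signals, the threshold is about $N^{1/8}$ and the risk drops from $N^{-2/3}$ to about $N^{-3/4}$.

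Sections 2 and 3 introduce the risk and bound the contribution of each resolution level. Section 4 deals with piecewise analytic signals, Section 5 with general piecewise smooth signals, and Section 6 with GCV.

Cycle spinning has been analyzed in several other papers. Coifman and Donoho [6] observed that it raises the order of *linear* Haar approximation of smooth functions, and the cancellation behind that observation is also our starting point. Bruce, Gao and Stuetzle [4] documented its advantage by simulation. Raphan and Simoncelli [15] proved that the averaging does not increase the risk. They, Blu and Luisier [2], and Hel-Or and Ben-Artzi [9] showed that it pays to tune the shrinkage on the reconstruction. Haltmeier and Munk [8] derived extreme value thresholds for this setting, which remain of order $\sqrt{\log N}$. Translation invariant soft thresholding is related to gradient flows and total variation in [5, 16]. To our knowledge, neither a power law for the threshold nor a gain in the exponent of the risk of thresholding has been proved before.

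## 2 Mean square error and risk function under cycle spinning

### 2.1 Definitions

Let $h_0,\dots,h_{L-1}$ and $g_0,\dots,g_{L-1}$ be the low-pass and high-pass filters of a real orthogonal filter bank, with generating polynomials $H$ and $G$, and $H(1)=\sqrt2$. We assume exactly $p\ge1$ vanishing moments: $\sum_k k^rg_k=0$ for $0\le r<p$, but not for $r=p$. The sign of $g$ is chosen so that
$$\mu=\frac{2^{-p-1/2}}{p!}\sum_k k^pg_k>0 .$$
No regularity of the wavelet is needed.

Level $j=0,\dots,J-1$ has scale $s_j=2^{J-j}$. Its discrete wavelet $\psi_j$ is the unit norm sequence with generating polynomial
$$G(x^{s_j/2})\,H(x^{s_j/4})\cdots H(x^2)H(x),$$
which is just $G(x)$ if $s_j=2$. The vector $\boldsymbol\psi_{j,k}\in\mathbb R^N$ is this sequence shifted over $k$ places and wrapped periodically. Positions $k$ are taken modulo $N$.

For each shift $\tau$, the constant unit vector and the vectors $\boldsymbol\psi_{j,k}$ with $k\equiv\tau \pmod{s_j}$ form an orthonormal basis. Let $P$ be the projection onto constants. Averaging over $\tau$ gives
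$$P+\sum_j s_j^{-1}\sum_k\boldsymbol\psi_{j,k}\boldsymbol\psi_{j,k}^T=I.\tag{2}$$

We write $\boldsymbol f$ for the vector of samples $f_n=f(n/N)$. The noisy and noise-free coefficients are $w_{j,k}=\langle\boldsymbol y,\boldsymbol\psi_{j,k}\rangle$ and $v_{j,k}=\langle\boldsymbol f,\boldsymbol\psi_{j,k}\rangle$. Those at level $j$ form the vectors $\boldsymbol w_j$ and $\boldsymbol v_j$.

A *shrinkage rule* is an odd, non-decreasing function $\eta$ with $|\eta(w)|\le|w|$. Cycle spinning with rule $\eta_j$ at level $j$ produces
$$\boldsymbol y_\eta=P\boldsymbol y+\sum_jS_j\,\eta_j(\boldsymbol w_j),\qquad S_j\boldsymbol u=s_j^{-1}\sum_ku_k\boldsymbol\psi_{j,k}.\tag{3}$$
This is the average of the $N$ estimates obtained in the shifted bases. Unless stated otherwise, the rule is soft thresholding, $\eta_j(w)=\operatorname{sign}(w)(|w|-\lambda)_+$, with one threshold for all levels. The output is then written $\boldsymbol y_\lambda$. In Sections 5.3 and 6, $\lambda$ may also be a vector of level-dependent thresholds $\lambda_j$.

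By (2), $\|\sum_jS_j\boldsymbol u_j\|^2\le\sum_js_j^{-1}\|\boldsymbol u_j\|^2$, and therefore
$$\|\boldsymbol y_\lambda-\boldsymbol y_{\lambda'}\|\le\sqrt N\max_j|\lambda_j-\lambda_j'|.\tag{4}$$

The mean square error is $R(\lambda)=\|\boldsymbol y_\lambda-\boldsymbol f\|^2/N$ and the risk is $\mathrm ER(\lambda)$. In the proofs we use the total risk $\rho(\lambda)=N\,\mathrm ER(\lambda)$, and the abbreviation
$$M_\gamma=M_\gamma(\lambda)=(N/\lambda^2)^{1/(2\gamma+1)} .$$

Throughout, $N$ is sufficiently large. Positive constants $c,C$ may depend on the filter, on $\sigma$, and on the signal or signal class, but not on $N$, $j$, $k$ or $\lambda$. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.2 Variance and bias

Let $Z$ be standard normal and let $\phi$ be the density of $\sigma Z$. The mean shrinkage and the mean slope of a rule are
$$m_j(v)=v-\mathrm E\,\eta_j(v+\sigma Z),\qquad e_j(v)=1-m_j'(v)\ge0 .$$
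With $\operatorname{var}=\mathrm E\|\boldsymbol y_\eta-\mathrm E\boldsymbol y_\eta\|^2$, we have
$$\rho=\|\boldsymbol b\|^2+\operatorname{var},\qquad \boldsymbol b=\boldsymbol f-\mathrm E\boldsymbol y_\eta=\sum_jS_j\,m_j(\boldsymbol v_j).\tag{5}$$
The function
$$m_j(v)=\int_0^\infty(w-\eta_j(w))\,[\phi(w-v)-\phi(w+v)]\,dw$$
is odd, and non-negative for $v\ge0$. Hence
$$\|\boldsymbol b\|\,\|\boldsymbol f\|\ge\langle\boldsymbol b,\boldsymbol f\rangle=\sum_js_j^{-1}\sum_kv_{j,k}\,m_j(v_{j,k}),\tag{6}$$
where every term of the sum is non-negative.

For soft thresholding we write $m_\lambda$ for the mean shrinkage. It satisfies
$$|m_\lambda|\le\lambda,\qquad m_\lambda'(v)=\mathrm P(|v+\sigma Z|\le\lambda).\tag{7}$$
This derivative is even, decreases in $|v|$, increases in $\lambda$, and has integral $2\lambda$. If $\lambda\ge\sigma$ and $|v|\le\lambda$, it is at least $\mathrm P(-2\le Z\le0)>1/3$. So
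$$|m_\lambda(v)|\ge\tfrac13\min(|v|,\lambda)\qquad(\lambda\ge\sigma).\tag{8}$$

The map $\boldsymbol y\mapsto\boldsymbol y_\lambda$ is continuous and piecewise linear. Its Jacobian and its degrees of freedom are
$$D=P+\sum_js_j^{-1}\sum_{k:\,|w_{j,k}|>\lambda_j}\boldsymbol\psi_{j,k}\boldsymbol\psi_{j,k}^T,\qquad \operatorname{df}(\lambda)=\operatorname{tr}D=1+\sum_js_j^{-1}\#\{k:|w_{j,k}|>\lambda_j\}.\tag{9}$$
By (2), the eigenvalues of $D$ lie in $[0,1]$, so the map is $1$-Lipschitz.

### 2.3 Piecewise smooth signals and their coefficients

**Definition 1** *Fix $A>0$ and $K\ge2$, and let $r=\lceil\alpha\rceil-1$. A $1$-periodic function $f$ belongs to $\mathcal F(\alpha)$ if the circle can be cut into at most $K$ pieces $[t,t')$ on each of which $f,f',\dots,f^{(r)}$ are bounded by $A$ and*
$$|f^{(r)}(x)-f^{(r)}(x')|\le A|x-x'|^{\alpha-r}.$$
*A function is piecewise analytic if, on each of finitely many such pieces, it agrees with a function that is analytic near $[t,t']$. It is non-degenerate if $f^{(p)}$ is not identically zero on at least one piece.*

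We always take $\alpha>p$ and put $\beta=\alpha-p$. The classes decrease as $\alpha$ increases. A piecewise analytic function belongs to $\mathcal F(\alpha)$ for every $\alpha$, with suitable $A$ and $K$.

**Lemma 1** *Let $s=s_j$.*

1. *The sequence $\psi_j$ is supported in $[0,Ls)$, and $\sum_n|\psi_j[n]|\le\sqrt{Ls}$.*
2. *We have $\sum_nn^r\psi_j[n]=0$ for $r<p$, and $\sum_nn^p\psi_j[n]/p!=\mu s^{p+1/2}$.*
3. *At least $cs$ of the sums $\Psi_j[n]=\sum_{i\ge n}\psi_j[i]$, $0\le n<Ls$, have magnitude at least $c\sqrt s$.*

**Proof:**
The generating polynomial has degree at most $(L-1)(s-1)$, so the Cauchy–Schwarz inequality gives the first statement.

For the second, substitute $x=\mathrm e^t$ and differentiate at $t=0$. The factor $G$ has a zero of order $p$ there, and the product of the other factors equals $\sqrt{s/2}$.

Summation by parts now gives
$$p!\,\mu s^{p+1/2}=\sum_{n\ge1}\big(n^p-(n-1)^p\big)\Psi_j[n]\le p(Ls)^{p-1}\sum_n|\Psi_j[n]|.$$
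So $\sum_n|\Psi_j[n]|\ge cs^{3/2}$. This sum has at most $Ls$ terms, each at most $\sqrt{Ls}$, and the third statement follows. □

Call $x$ *regular* at level $j$ if $[x,x+L2^{-j}]$ contains no end point of a piece. Call a position $k$ regular if $k/N$ is regular. The regular points form at most $K$ intervals, and at most $Cs_j$ positions are not regular. Put
$$V_j(x)=\sum_nf(x+n/N)\,\psi_j[n],\qquad a_j=\mu\sqrt N\,2^{-j(p+1/2)},$$
so that $v_{j,k}=V_j(k/N)$.

**Lemma 2** *There is a signed measure $\nu_j$ on $[0,L2^{-j}]$, with total mass $1$ and total variation at most $C$, such that for $f\in\mathcal F(\alpha)$ and regular $x$,*
$$V_j(x)=a_j\int f^{(p)}(x+t)\,d\nu_j(t).\tag{10}$$

**Proof:**
Apply Taylor's formula with integral remainder. The polynomial part is annihilated by $\psi_j$, which leaves
$$V_j(x)=\sum_n\psi_j[n]\int_0^{n/N}f^{(p)}(x+t)\frac{(n/N-t)^{p-1}}{(p-1)!}\,dt .$$
This defines $a_j\nu_j$. Its mass and total variation follow from Lemma 1. □

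On each regular interval, $V_j$ therefore satisfies the bounds of Definition 1 with $\beta$ and $Ca_j$ in place of $\alpha$ and $A$. Moreover,
$$|V_j(x)|\le C_1a_j,\qquad |V_j(x)-a_jf^{(p)}(x)|\le Ca_j2^{-j\min(\beta,1)}.\tag{11}$$
If $f$ is non-degenerate, $|f^{(p)}|$ is bounded below on some interval. There are then constants $c_1$ and $j_0$, with $2^{j_0}\ge L+1$, such that for every $j\ge j_0$,
$$c_1a_j\le|v_{j,k}|\le C_1a_j\quad\text{at no fewer than } cN \text{ consecutive positions.}\tag{12}$$

## 3 The risk contribution of each resolution level

In an orthogonal basis, the squared bias is the sum of the squared mean shrinkages. After cycle spinning, it is controlled by their *variation* within each level. For a periodic sequence $\boldsymbol u$, define
$$\Omega_j(\boldsymbol u)=s_j^{-1}\max_{0\le d\le Ls_j}\sum_k|u_{k+d}-u_k| .$$

**Lemma 3** *If all entries of $\boldsymbol u_0,\dots,\boldsymbol u_{J-1}$ have magnitude at most $\lambda$, then*
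$$\Big\|\sum_jS_j\boldsymbol u_j\Big\|^2\le7L\lambda\sum_j\Omega_j(\boldsymbol u_j).\tag{13}$$

**Proof:**
Since $\psi_j$ sums to zero,
$$(S_j\boldsymbol u)_n=s_j^{-1}\sum_d\psi_j[d]\,u_{n-d}=s_j^{-1}\sum_d\psi_j[d]\,(u_{n-d}-u_n).\tag{14}$$
The first form gives $\|S_j\boldsymbol u_j\|_\infty\le\lambda\sqrt{L/s_j}$. The second gives $\|S_j\boldsymbol u_j\|_1\le\sqrt{Ls_j}\,\Omega_j(\boldsymbol u_j)$. For $i\le j$, it follows that
$$|\langle S_i\boldsymbol u_i,S_j\boldsymbol u_j\rangle|\le L\lambda\,2^{-(j-i)/2}\,\Omega_j(\boldsymbol u_j).$$
Sum over all pairs and use $2/(1-2^{-1/2})<7$. □

We apply this with $\boldsymbol u_j=m_\lambda(\boldsymbol v_j)$, and write $\Omega_j$ for $\Omega_j(\boldsymbol u_j)$. Let $T_j$ be the total variation of $m_\lambda\circ V_j$, summed over the regular intervals. Then
$$\Omega_j\le2\lambda\,2^j\qquad\text{and}\qquad\Omega_j\le C\lambda+LT_j .\tag{15}$$
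The first bound is immediate. For the second, the segment $[k/N,(k+d)/N]$ lies in a regular interval for all but $Cs_j$ positions $k$. These positions contribute at most $dT_j$ to the sum defining $\Omega_j$, and each exceptional position contributes at most $2\lambda$.

The variance cannot cancel in the same way. The next lemma holds for arbitrary shrinkage rules.

**Lemma 4** *Let $2^j\ge L+1$, and suppose that $e_j(v_{j,k})\ge\theta\ge0$ at $\ell\le N$ consecutive positions. Then*
$$\operatorname{var}\ge c\,\theta^2\min\big(\ell/s_j,\ (\ell/s_j)^2\big).\tag{16}$$

**Proof:**
Differentiating the normal density gives $\mathrm E[Z\eta_i(v+\sigma Z)]=\sigma e_i(v)$. Hence $\mathrm E[\boldsymbol y_\eta\boldsymbol z^T]=\sigma\bar D$, where
$$\bar D=P+\sum_is_i^{-1}\sum_ke_i(v_{i,k})\,\boldsymbol\psi_{i,k}\boldsymbol\psi_{i,k}^T .$$
The $z_n$ are centered orthonormal random variables, so Bessel's inequality gives $\operatorname{var}\ge\sigma^2\|\bar D\|_F^2$, with the Frobenius norm. All terms of $\bar D$ are positive semi-definite.

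Write $s=s_j$, and take a block of $\ell'\le s$ consecutive positions among the given ones, starting at $k_0$. Define the test vector $\boldsymbol x$ by
$$x_{k_0+n}=\frac{(n/s)^p}{p!}\quad\text{for }0\le n<(L+1)s,$$
and zero elsewhere. Then $\|\boldsymbol x\|^2\le Cs$. By Lemma 1, $\langle\boldsymbol x,\boldsymbol\psi_{j,k}\rangle=\mu\sqrt s$ for every $k$ in the block. Therefore
$$\langle\bar D\boldsymbol x,\boldsymbol x\rangle/\|\boldsymbol x\|^2\ge c\,\theta\,\ell'/s .$$

If $\ell\le s$, one block proves (16). Otherwise, take $\max(1,\lfloor\ell/((L+1)s)\rfloor)$ blocks of length $s$, with starting points $(L+1)s$ apart. Their test vectors have disjoint supports, so $\|\bar D\|_F^2$ is at least the sum of the squares of their Rayleigh quotients. □

We now return to soft thresholding, and put $\lambda_0=4\sigma\sqrt{\log N}$.

**Lemma 5** *For $f\in\mathcal F(\alpha)$ and $\lambda\ge\lambda_0$,*
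$$\operatorname{var}\le\sigma^2\,\mathrm E\operatorname{df}(\lambda)\le C(M_p+J).\tag{17}$$
*The first inequality holds for arbitrary level-dependent thresholds. If $f$ is non-degenerate, then for all $\lambda\ge0$,*
$$\operatorname{var}\ge c\Big(\frac N{1+\lambda^2}\Big)^{1/(2p+1)}.\tag{18}$$

**Proof:**
The Gaussian Poincaré inequality [3] states that $\operatorname{Var}F(\boldsymbol z)\le\mathrm E\|\nabla F(\boldsymbol z)\|^2$ for Lipschitz $F$. Applied to each component of $\boldsymbol y_\lambda$, it gives $\operatorname{var}\le\sigma^2\mathrm E\operatorname{tr}D^2\le\sigma^2\mathrm E\operatorname{tr}D$.

If $|v_{j,k}|\le\lambda/2$, then $\mathrm P(|w_{j,k}|>\lambda)\le N^{-2}$. All such coefficients together contribute at most $1$ to $\mathrm E\operatorname{df}$. The levels with $C_1a_j>\lambda/2$ have $2^j\le CM_p$, and together contribute at most $CM_p$. At any other level, only non-regular positions can have $|v_{j,k}|>\lambda/2$, and they contribute at most $C$. This proves (17).

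For (18), let $j\ge j_0$ be the largest level with $c_1a_j\ge\max(\lambda,1)$. Since $a_{J-1}\to0$, the number $2^j$ has the order of the right-hand side of (18). At the positions in (12), the mean slope is $\mathrm P(|v_{j,k}+\sigma Z|>\lambda)\ge1/2$, and Lemma 4 applies. If there is no such level, the right-hand side of (18) is bounded, and the constant component already has variance $\sigma^2$. □

**Lemma 6** *Let $f\in\mathcal F(\alpha)$ and $\lambda\ge\sigma$. If $f$ is non-degenerate, then*
$$\|\boldsymbol b\|^2\ge c\min(\lambda^2,N).\tag{19}$$
*If $f$ has a jump, then*
$$\|\boldsymbol b\|^2\ge c\min(\lambda^2,\sqrt N)\log N.\tag{20}$$

**Proof:**
In (6), keep only the positions (12) at level $j_0$. By (8), they contribute at least $c\sqrt N\min(\lambda,\sqrt N)$. Since $\|\boldsymbol f\|\le A\sqrt N$, this proves (19).

For (20), we must exclude cancellation between levels. Let $\boldsymbol x_d$ be the vector with entries $2f_n-f_{n+d}-f_{n-d}$. The transform commutes with shifts, so
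$$\langle\boldsymbol b,\boldsymbol x_d\rangle=\sum_is_i^{-1}\sum_k\big[m_\lambda(v_{i,k+d})-m_\lambda(v_{i,k})\big]\big[v_{i,k+d}-v_{i,k}\big].\tag{21}$$
By (7), every term is non-negative and non-decreasing in $\lambda$.

Put $\boldsymbol X=\sum_js_j^{-1/2}\boldsymbol x_{Ls_j}$. Since $f$ has bounded variation, $\|\boldsymbol x_d\|_\infty\le C$ and $\|\boldsymbol x_d\|_1\le Cd$. The inner product of the terms $i$ and $j$ of $\boldsymbol X$ thus has magnitude at most $C2^{-|i-j|/2}$, and $\|\boldsymbol X\|^2\le CJ$. By monotonicity in $\lambda$, it suffices to prove that $\langle\boldsymbol b,\boldsymbol X\rangle\ge c\lambda J$ for $\sigma\le\lambda\le N^{1/4}$.

For a large constant $C_2$, consider the levels with
$$C_2(N/\lambda^2)^{1/(2p+1)}\le2^j\le N/(C_2\lambda^2).$$
There are at least $cJ$ of them, and the smallest tends to infinity with $N$. Let the jump have height $\Delta$ and location $t_0$, and put $n_0=\lceil Nt_0\rceil$. For $k=n_0-n$ with $0\le n<Ls_j$,
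$$v_{j,k}=\Delta\,\Psi_j[n]+O(2^{-j}\sqrt{s_j}).$$
By Lemma 1, at least $cs_j$ of these coefficients satisfy $|v_{j,k}|\ge c\sqrt{s_j}\ge\lambda$, and hence $|m_\lambda(v_{j,k})|\ge\lambda/3$. The position $k+Ls_j$ is regular, so
$$|m_\lambda(v_{j,k+Ls_j})|\le|v_{j,k+Ls_j}|\le C_1a_j\le\lambda/6 .$$
Keeping only these terms in (21) gives $\langle\boldsymbol b,\boldsymbol x_{Ls_j}\rangle\ge c\lambda\sqrt{s_j}$. Each of our levels thus contributes at least $c\lambda$ to $\langle\boldsymbol b,\boldsymbol X\rangle$, and the other contributions are non-negative. □

Inequalities (18) and (19) together show that every non-degenerate signal satisfies
$$\inf_{\lambda\ge0}\rho(\lambda)\ge cN^{1/(2p+2)}.\tag{22}$$

## 4 The asymptotic behavior of the minimum risk threshold for piecewise analytic signals

### 4.1 Motivation

The usual benchmark for thresholding in an orthogonal basis is the ideal risk $N^{-1}\sum\min(v_{j,k}^2,\sigma^2)$, where the sum runs over that basis [7]. It belongs to an oracle that knows which coefficients to keep. Even this oracle cannot use smoothness beyond $p$. We record this familiar saturation effect for comparison.

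**Lemma 7** *Let $f\in\mathcal F(\alpha)$ be non-degenerate. In each of the $N$ shifted orthogonal bases, the ideal risk is at least $cN^{-2p/(2p+1)}$. The same holds for the risk of any shrinkage rules, even if they vary from one coefficient to another and depend on $f$.*

**Proof:**
Choose a level with $a_j\asymp1$, so that $2^j\asymp N^{1/(2p+1)}$. By (12), each basis has at least $c2^j$ coefficients with $c\le|v_{j,k}|\le C$. This proves the first claim.

Each of these coefficients is observed with the wrong sign with probability at least $c$. In that event, a shrinkage rule makes an error of at least $|v_{j,k}|$. □

Convexity bounds the risk of cycle spinning by the average of these orthogonal risks. The next theorem shows that this bound misses the true order.

### 4.2 The asymptotic behavior

**Theorem 1** *Let $f$ be piecewise analytic and non-degenerate, and let $\lambda^*$ minimize $\mathrm ER(\lambda)$ over $\lambda\ge0$. If $f$ has a jump, then for $N\to\infty$,*
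$$\lambda^*\asymp\Big(\frac N{\log^{2p+1}N}\Big)^{1/(4p+4)},\qquad \mathrm ER(\lambda^*)\asymp\frac{(N\log N)^{1/(2p+2)}}N .\tag{23}$$
*If $f$ has no jump, the same relations hold up to powers of $\log N$.*

A signal on $[0,1)$ with different end values has a jump at the origin.

**Proof:**
We first show that
$$\|\boldsymbol b\|^2\le C\lambda^2\log N\qquad\text{for all }\lambda\ge0.\tag{24}$$

Consider one piece. If $f^{(p+1)}$ vanishes on it, then $V_j$ is constant on the corresponding regular interval, by (10). Otherwise, by analyticity and compactness, the closed piece is covered by finitely many open intervals, on each of which some derivative $f^{(p+r)}$, $r\ge1$, is bounded away from zero. At the regular points of such an interval, (10) gives
$$V_j^{(r)}(x)=a_j\big(f^{(p+r)}(x)+O(2^{-j})\big).$$
This has no zeros once $j$ exceeds a constant. By Rolle's theorem, $V_j'$ then has at most $r-1$ zeros there.

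So for all $j$ above a constant, the regular points split into a bounded number of intervals on which $V_j$ is monotone. On each of them, the variation of $m_\lambda\circ V_j$ is at most $2\lambda$. Hence $T_j\le C\lambda$, and $\Omega_j\le C\lambda$ by (15). The first bound in (15) gives the same estimate at the remaining levels. Lemma 3 now proves (24).

Together with (17), this yields
$$\rho(\lambda)\le C\big[\lambda^2\log N+(N/\lambda^2)^{1/(2p+1)}\big]\qquad(\lambda\ge\lambda_0).\tag{25}$$
Put $\lambda^\circ=(N/\log^{2p+1}N)^{1/(4p+4)}$ and $\rho^\circ=(N\log N)^{1/(2p+2)}$. At $\lambda=\lambda^\circ$, both terms in the brackets equal $\rho^\circ$. The risk is continuous by (4), and $\rho(\lambda)\ge cN$ for $\lambda\ge\sqrt N$ by (19). So a minimizer exists, and $\rho(\lambda^*)\le C\rho^\circ$.

The variance bound (18) now forces
$$1+\lambda^{*2}\ge cN/(\rho^\circ)^{2p+1}=c\,(\lambda^\circ)^2 .$$
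If there is a jump, (20) forces $\min(\lambda^{*2},\sqrt N)\le C\rho^\circ/\log N=C(\lambda^\circ)^2$. Since $(\lambda^\circ)^2=o(\sqrt N)$, we conclude that $\lambda^*\asymp\lambda^\circ$. Then (20) also gives $\rho(\lambda^*)\ge c\rho^\circ$.

Without a jump, we use (19) and (22) instead, and obtain
$$c\lambda^\circ\le\lambda^*\le C\lambda^\circ\sqrt{\log N},\qquad cN^{1/(2p+2)}\le\rho(\lambda^*)\le C\rho^\circ .\qquad\square$$

Non-degeneracy is necessary. If all pieces are polynomials of degree below $p$, the regular coefficients vanish. Inequality (24) and the proof of (17) then give $\rho(\lambda_0)\le C\log^2N$. In the presence of a jump, (20) implies $\lambda^*=O(\sqrt{\log N})$, as in the orthogonal case [11].

### 4.3 An example

Take the Haar filter, for which $p=1$ and $\mu=1/4$, and the sawtooth $f(t)=t$ on $[0,1)$. Table 1 lists the consequences of Lemma 7, inequality (18) and Theorem 1.

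| Method | Threshold | Risk |
|---|---|---|
| Any shifted Haar basis | any, or the ideal oracle | $\ge cN^{-2/3}$ |
| Cycle spinning | $\sigma\sqrt{2\log N}$ | $\ge cN^{-2/3}(\log N)^{-1/3}$ |
| Cycle spinning | $\lambda^*\asymp N^{1/8}(\log N)^{-3/8}$ | $\asymp N^{-3/4}(\log N)^{1/4}$ |

Table 1: Risk of Haar thresholding for the sawtooth.

Linear smoothing does not explain the last row. The normalized Fourier coefficient of the sampled sawtooth at frequency $0<|q|\le N/2$ has order $\sqrt N/|q|$. Every linear translation invariant filter therefore has risk at least $cN^{-1/2}$.

### 4.4 Why does the threshold grow like a power of $N$?

For the sawtooth, all regular coefficients at level $j$ equal $a_j$, so they all have the same mean shrinkage. In one orthogonal basis, this leaves an oscillating error of period $s_j$ and mean zero. Its average over all shifts vanishes, however large the threshold is.

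Bias survives only where the shrinkage changes with position. For a piecewise analytic signal, it passes between $-\lambda$ and $\lambda$ a bounded number of times per level. The price of a large threshold is thus about $\lambda^2$ *per level*, whereas in an orthogonal basis it is $\lambda^2$ *per retained coefficient*.

The variance remains proportional to the number $M_p$ of coefficients retained in each basis. It therefore pays to discard coefficients far above the noise level. The threshold rises until $\lambda^2\log N$ balances $M_p$.

### 4.5 The universal threshold and the risk in the wavelet domain

The total risk measured on the coefficients is
$$\rho_w(\lambda)=\sum_js_j^{-1}\sum_k\mathrm E\big(\eta(w_{j,k})-v_{j,k}\big)^2,$$
where $\eta$ is the soft rule with threshold $\lambda$. Up to normalization and the constant component, this is the criterion of [11], averaged over shifts.

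**Corollary 1** *Let $f$ be piecewise analytic and non-degenerate, and let $\lambda$ be either the universal threshold or a minimizer of $\rho_w$. Then*
$$\frac{\mathrm ER(\lambda)}{\mathrm ER(\lambda^*)}\ge N^{\frac1{(2p+1)(2p+2)}-o(1)} .$$

**Proof:**
By (18) and Theorem 1, it suffices to show that a minimizer of $\rho_w$ is $O(\sqrt{\log N})$.

The error of soft thresholding in one coefficient is at most $\min(|v|,2\lambda)$ if $|\sigma Z|\le\lambda$, and at most $2|\sigma Z|$ otherwise. With (11), this gives
$$\rho_w(\lambda_0)\le C\sum_j\big[2^j\min(a_j^2,\lambda_0^2)+\lambda_0^2\big]+1\le C\lambda_0^2M_p(\lambda_0).$$

For $\lambda\ge\lambda_0$, keep only the squared biases at the positions (12). Use the largest level $j\ge j_0$ with $c_1a_j\ge\lambda$, or level $j_0$ if there is none. By (8), $\rho_w(\lambda)\ge c\min(\lambda^2M_p(\lambda),N)$. Since $\lambda^2M_p(\lambda)=N^{1/(2p+1)}\lambda^{4p/(2p+1)}$, a minimizer is at most $C\lambda_0$. □

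### 4.6 Hard thresholding

The gain also depends on the rule. Wherever a smoothly varying coefficient crosses the threshold, the discontinuity of the hard rule amplifies the noise.

**Theorem 2** *Let $f$ be piecewise analytic. Suppose that $f^{(p)}$ has a zero in the interior of a piece on which it does not vanish identically. Then cycle spinning with the hard rule $\eta(w)=w\,1_{\{|w|>\lambda\}}$ has risk at least $cN^{-2p/(2p+1)}$ for every $\lambda\ge0$.*

**Proof:**
The mean slope is
$$e(v)=\mathrm P(|v+\sigma Z|>\lambda)+\lambda[\phi(\lambda-v)+\phi(\lambda+v)].$$
If $\lambda\le1$, then $e\ge c$ everywhere, and Lemma 4 at level $J-1$ gives $\rho\ge cN$.

Next, let $1\le\lambda\le N^{1/4}$. Choose interior points $x_0,x_1$ of the piece with $f^{(p)}(x_0)=0$ and $|f^{(p)}(x_1)|=2\gamma>0$. Let $j$ be the largest level with $\gamma a_j\ge\lambda$. Then $a_j\asymp\lambda$ and $2^j\asymp M_p\to\infty$.

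By (11), $|V_j(x_0)|<\lambda\le|V_j(x_1)|$, so $|V_j|$ takes the value $\lambda$ between these points. Since $|V_j'|\le C\lambda$, there are at least $cN/\lambda$ consecutive positions with $\big||v_{j,k}|-\lambda\big|\le1$. At these positions $e\ge c\lambda$, and Lemma 4 gives
$$\operatorname{var}\ge c\min(\lambda M_p,M_p^2)\ge cN^{1/(2p+1)} .$$

Finally, let $\lambda\ge N^{1/4}$. For $1\le|v|\le\lambda/2$, the mean shrinkage satisfies
$$|v-m(v)|\le2\,\mathrm E\big[|\sigma Z|\,1_{\{|\sigma Z|>\lambda/2\}}\big]\le\tfrac12,$$
so $vm(v)\ge v^2/2$. Take the smallest $j$ with $C_1a_j\le N^{1/4}/2$. Then $a_j\asymp N^{1/4}$ and $2^j\asymp N^{1/(4p+2)}$. By (6) and (12),
$$\|\boldsymbol b\|\ge c\,2^ja_j^2/\sqrt N\ge cN^{1/(4p+2)}.\qquad\square$$

## 5 Beyond the piecewise analytic case

A function of finite smoothness may oscillate at every scale, so the bounded number of monotone stretches used in Theorem 1 is no longer available. We need to know how often the coefficients of one level can cross the band $[-\lambda,\lambda]$.

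### 5.1 Intermediate results for the bias

The next lemma uses local polynomial approximation to bound these crossings, in the manner of Yomdin [18].

**Lemma 8** *Uniformly over $f\in\mathcal F(\alpha)$ and $\lambda>0$,*
$$\|\boldsymbol b\|^2\le C\lambda^2(M_\alpha+J).\tag{26}$$

The exponent involves the full smoothness $\alpha$, however few vanishing moments the filter has.

**Proof:**
Write $M=M_\alpha$, so that $a_j/\lambda=\mu M^\beta(M/2^j)^{p+1/2}$. We claim that, for some $\gamma>0$,
$$\Omega_j\le C\lambda\big[1+M(M/2^j)^\gamma\big].\tag{27}$$

If $\beta\le1$, then $|v_{j,k+d}-v_{j,k}|\le Ca_j2^{-j\beta}$ for $0\le d\le Ls_j$ and all but $Cs_j$ positions. Since $m_\lambda$ is $1$-Lipschitz, $\Omega_j\le C\lambda+Ca_j2^{j(1-\beta)}$. This is (27) with $\gamma=\alpha-1/2$.

If $\beta>1$, put $\delta=(\lambda/a_j)^{1/\beta}$. Cut the regular intervals into at most $K+1/\delta$ intervals of length at most $\delta$. On each of these, the Taylor polynomial $\pi$ of $V_j$ of degree $\lceil\beta\rceil-1$ satisfies
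$$|V_j-\pi|\le C_3\lambda,\qquad|V_j'-\pi'|\le C_3\lambda/\delta .$$
Let $m^*(u)=\sup_{|t|\le C_3\lambda}m_\lambda'(u+t)$. The function $m_\lambda'$ is even, unimodal and at most $1$, so $\int m^*\le2(1+C_3)\lambda$. The polynomial $\pi$ is monotone on each of at most $\lceil\beta\rceil$ stretches. A change of variables on each stretch gives, on our interval,
$$\int m_\lambda'(V_j)\,|V_j'|\,dx\le\int m^*(\pi)\,|\pi'|\,dx+C_3\lambda\le C\lambda .$$
Thus $T_j\le C\lambda(1+1/\delta)$. By (15), this is (27) with $\gamma=(p+1/2)/\beta$.

Use (27) when $2^j>M$, and $\Omega_j\le2\lambda2^j$ otherwise. Summing gives $\sum_j\Omega_j\le C\lambda(M+J)$, and Lemma 3 completes the proof. □

For the lower bounds we use two test signals, an oscillation and a narrow pulse.

**Lemma 9** *For every level $j$ above a constant and every sufficiently small $\delta>0$, the class $\mathcal F(\alpha)$ contains*

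1. *a signal with $\|\boldsymbol f\|\ge c\delta\sqrt N2^{-j\alpha}$ and $\|\boldsymbol v_j\|_\infty\le C\delta\sqrt N2^{-j(\alpha+1/2)}$;*
2. *a signal with $\|\boldsymbol f\|\ge c\delta a_j$ and $\|\boldsymbol v_j\|_\infty\le C\delta a_j$.*

*The constants do not depend on $\delta$. For either signal, and any shrinkage rules such that $vm_j(v)\ge v^2/3$ for $|v|\le\|\boldsymbol v_j\|_\infty$, we have $\|\boldsymbol b\|\ge c\|\boldsymbol f\|$.*

**Proof:**
By (6), the last claim follows if $s_j^{-1}\|\boldsymbol v_j\|^2\ge c\|\boldsymbol f\|^2$.

For the first signal, take $f(t)=\delta2^{-j\alpha}\cos(2\pi qt)$ with $q=\lfloor c_02^j\rfloor$. If the constant $c_0$ is small enough, (10) gives
$$|v_{j,k}-a_jf^{(p)}(k/N)|\le\tfrac14a_j\|f^{(p)}\|_\infty$$
at all positions. The mean of $(f^{(p)})^2$ over the samples is $\frac12\|f^{(p)}\|_\infty^2$. So $|f^{(p)}|\ge\frac12\|f^{(p)}\|_\infty$ at no fewer than $N/3$ samples. Since $a_j\|f^{(p)}\|_\infty\asymp\delta\sqrt N2^{-j(\alpha+1/2)}$, all the required bounds follow.

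For the second signal, let $f=\delta2^{-jp}$ on $[0,L2^{-j})$ and $f=0$ elsewhere, with $2^j\ge2L$. Then $\|\boldsymbol v_j\|_\infty\le\|\boldsymbol f\|\asymp\delta a_j$. Moreover, $v_{j,-n}=\delta2^{-jp}\Psi_j[n]$ for $0\le n<Ls_j$. Lemma 1 gives $s_j^{-1}\|\boldsymbol v_j\|^2\ge c\|\boldsymbol f\|^2$. □

### 5.2 Piecewise smooth functions

We can now give the counterpart of [11, Theorem 4] for cycle spinning and $\alpha>p$.

**Theorem 3** *Let $\alpha>p$ and $\kappa=4\alpha(p+1)+1$. Then*
$$\min_{\lambda\ge0}\ \sup_{f\in\mathcal F(\alpha)}\mathrm ER(\lambda)\asymp N^{(2\alpha+1)/\kappa-1},\tag{28}$$
*and every minimizing threshold has exact order $N^{(\alpha-p)/\kappa}$. Moreover, the minimum risk threshold of each individual non-degenerate $f\in\mathcal F(\alpha)$ satisfies $\lambda^*\ge cN^{(\alpha-p)/\kappa}$.*

**Proof:**
At $\lambda^\circ=N^{(\alpha-p)/\kappa}$, we have $N/(\lambda^\circ)^2=N^{(2\alpha+1)(2p+1)/\kappa}$. Hence
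$$(\lambda^\circ)^2M_\alpha=M_p=N^{(2\alpha+1)/\kappa}=:\rho^\circ,$$
and $M_\alpha=N^{(2p+1)/\kappa}$ dominates $J$. By (17) and (26), $\rho(\lambda^\circ)\le C\rho^\circ$ throughout the class. As before, minimizers exist by (4) and (19).

If $\rho(\lambda)\le C\rho^\circ$ for one fixed non-degenerate signal, then (18) gives $\lambda\ge c\lambda^\circ$. This proves the last statement. It also proves the lower bound on a minimizer in (28).

For $\lambda\ge\sigma$, take the first signal of Lemma 9, at the smallest permitted level with $2^j\ge M_\alpha$. For a small fixed $\delta$, its coefficients at that level are bounded by $\lambda$. So (8) applies, and
$$\sup_{f\in\mathcal F(\alpha)}\rho(\lambda)\ge cN2^{-2j\alpha}\ge c\min(\lambda^2M_\alpha,N).$$
Here $\lambda^2M_\alpha=N^{1/(2\alpha+1)}\lambda^{4\alpha/(2\alpha+1)}$, and $\rho^\circ=o(N)$. A minimizer is therefore at most $C\lambda^\circ$. Since it is also at least $c\lambda^\circ$, its maximal total risk is at least $c\rho^\circ$. □

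As $\alpha$ increases from $p$ to infinity, the exponent $(2\alpha+1)/\kappa$ decreases strictly from $1/(2p+1)$ to $1/(2p+2)$. Any smoothness beyond $p$ is thus enough to produce a power law for the threshold and a polynomial gain in the risk.

### 5.3 How much can cycle spinning gain?

The classical minimax rate for smoothness $\alpha$ is $N^{-2\alpha/(2\alpha+1)}$ [17]. By Lemma 7, orthogonal shrinkage cannot attain it for any $\alpha>p$. We now allow an arbitrary shrinkage rule at each level, and determine how far cycle spinning moves this limit.

**Theorem 4** *Let $\alpha>p$ and $\bar\alpha=\min(\alpha,p+\frac12)$. Then*
$$\inf_{\eta_0,\dots,\eta_{J-1}}\ \sup_{f\in\mathcal F(\alpha)}\frac1N\mathrm E\|\boldsymbol y_\eta-\boldsymbol f\|^2\asymp N^{-2\bar\alpha/(2\bar\alpha+1)},\tag{29}$$
*where the infimum is over all shrinkage rules. Level-dependent soft thresholding attains this order.*

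**Proof:**
For the upper bound, we may assume that $\alpha=\bar\alpha$, so that $\beta\le1/2$. Put $B=N^{1/(2\alpha+1)}$ and
$$\lambda_j=0\quad\text{if }2^j\le B,\qquad\lambda_j=2C_1a_j+\log N\quad\text{if }2^j>B.\tag{30}$$
The count in the proof of (17) gives $\operatorname{var}\le C(B+J)$.

The levels with $2^j\le B$ cause no bias. At any other level, the second form of (14) shows that all but $Cs_j$ entries of $S_jm_{\lambda_j}(\boldsymbol v_j)$ have magnitude at most $Cs_j^{-1/2}a_j2^{-j\beta}\le C2^{-j\alpha}$. The first form bounds the remaining entries by $C\lambda_j/\sqrt{s_j}$. Hence
$$\|\boldsymbol b\|\le C\sum_{2^j>B}\big(\sqrt N2^{-j\alpha}+\lambda_j\big)\le C\big(\sqrt NB^{-\alpha}+\sqrt NB^{-p-1/2}+J^2\big)\le C\sqrt B .$$
The last step uses $\alpha\le p+1/2$.

For the lower bound, fix the rules and choose a level with $2^j\asymp N^{1/(2\bar\alpha+1)}$. Suppose first that $e_j(\theta a_j)>1/2$ for some $\theta\in[0,A]$. The signal $f(t)=\theta t^p/p!$ on $[0,1)$ belongs to the class, and has $v_{j,k}=\theta a_j$ at no fewer than $N/2$ consecutive positions. Lemma 4 gives $\rho\ge c2^j$, as required.

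Otherwise, $m_j'\ge1/2$ on $[-Aa_j,Aa_j]$, and so $vm_j(v)\ge v^2/2$ there. For a small fixed $\delta$, both signals of Lemma 9 have their level $j$ coefficients in this interval. One of them therefore has
$$\|\boldsymbol b\|^2\ge c\max\big(N2^{-2j\alpha},\,N2^{-j(2p+1)}\big)=cN2^{-2j\bar\alpha}\ge cN^{1/(2\bar\alpha+1)}.\qquad\square$$

On piecewise smooth signals, cycle spinning is thus worth exactly half a derivative.

## 6 Estimating the minimum risk threshold

The optimal thresholds depend on the unknown signal and noise level, and Corollary 1 shows that they must be chosen with the reconstruction in mind. We therefore compute the GCV criterion of [12, 10] from the residual in the data domain:
$$\mathrm{GCV}(\lambda)=\frac{\|\boldsymbol y-\boldsymbol y_\lambda\|^2/N}{(1-\operatorname{df}(\lambda)/N)^2},\tag{31}$$
with the value $+\infty$ if $\operatorname{df}(\lambda)=N$. Stein's unbiased risk estimate was used in the data domain in [2, 15]. Unlike that criterion, (31) does not involve $\sigma$.

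Call $\lambda\in[0,N]^J$ *admissible* if $\lambda_j\ge\log N$ at all levels with $2^j>N^{1/(2p+1)}$. This condition depends only on $N$ and the filter. Since GCV is lower semi-continuous, it has a minimizer on every non-empty closed set of admissible vectors.

Write $\boldsymbol\varepsilon=\sigma\boldsymbol z$, and put
$$Q(\lambda)=\|\boldsymbol y_\lambda-\boldsymbol f\|^2,\qquad\xi(\lambda)=\langle\boldsymbol\varepsilon,\boldsymbol y_\lambda-\boldsymbol f\rangle-\sigma^2\operatorname{df}(\lambda).$$
The variance of $\xi$ is given by the second order Stein formula [1]. We need an exponential bound, which comes from the Gaussian change of variables underlying Ramer's formula [14].

**Lemma 10** *For fixed $\lambda$, $0<t\le1/2$ and $x>0$, with probability at least $1-2\mathrm e^{-x}$,*
$$|\xi(\lambda)|\le t\big(\tfrac12Q(\lambda)+\sigma^2\operatorname{df}(\lambda)\big)+\sigma^2x/t .$$

**Proof:**
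Regard $\boldsymbol y_\lambda-\boldsymbol f$ as a $1$-Lipschitz function of $\boldsymbol\varepsilon$. For $u=\pm t$, the map $\boldsymbol\varepsilon\mapsto\boldsymbol\varepsilon+u(\boldsymbol y_\lambda-\boldsymbol f)$ is then Lipschitz and injective. Changing variables in the integral of the normal density gives
$$\mathrm E\Big[\det(I+uD)\exp\Big(-\frac{u\langle\boldsymbol\varepsilon,\boldsymbol y_\lambda-\boldsymbol f\rangle+u^2Q/2}{\sigma^2}\Big)\Big]\le1 .$$
The eigenvalues of $D$ lie in $[0,1]$, so $\log\det(I+uD)\ge(u-u^2)\operatorname{df}$. Hence
$$\mathrm E\exp\Big(\frac{-u\xi-u^2(Q/2+\sigma^2\operatorname{df})}{\sigma^2}\Big)\le1 .$$
Apply Markov's inequality for both signs of $u$. □

**Theorem 5** *Let $\Lambda$ be a deterministic, non-empty, closed set of admissible vectors, and let $\hat\lambda$ be a measurable minimizer of GCV on $\Lambda$. Uniformly over such sets and over $f\in\mathcal F(\alpha)$,*
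$$\mathrm ER(\hat\lambda)\le(1+o(1))\,\mathrm E\min_{\lambda\in\Lambda}R(\lambda)+C\,\frac{N^{1/(4p+2)}\log N}N .\tag{32}$$

**Proof:**
Put $M=N^{1/(2p+1)}$ and $t=J/\sqrt M$, so that $t\to0$. Let $\Gamma$ be the set of vectors in $[0,N]^J$ whose entries are multiples of $1/N$. It has $(N^2+1)^J$ elements. Outside an event of probability at most $CN^{-2}$, the following three statements hold.

1. All $|\langle\boldsymbol\varepsilon,\boldsymbol\psi_{j,k}\rangle|$ are at most $\frac12\log N$.
2. We have $\big|\|\boldsymbol\varepsilon\|^2-\sigma^2N\big|\le C\sqrt{N\log N}$.
3. The bound of Lemma 10 holds for all $\lambda\in\Gamma$, with $x=CJ^2$.

They follow from normal and chi-square tail bounds and a union bound. We work on the event where all three hold.

Let $\lambda$ be admissible, and round it down and up to $\lambda^-,\lambda^+\in\Gamma$. At the levels with $2^j>M$, the regular noise-free coefficients are bounded by a constant. By statement 1, none of their noisy versions passes the threshold $\lambda_j^-$. So
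$$\operatorname{df}(\lambda^+)\le\operatorname{df}(\lambda)\le\operatorname{df}(\lambda^-)\le CM .$$
By (4), $\|\boldsymbol y_\lambda-\boldsymbol y_{\lambda^\pm}\|\le N^{-1/2}$. It follows that
$$\xi(\lambda^-)-C\le\xi(\lambda)\le\xi(\lambda^+)+C,\qquad Q(\lambda^\pm)\le2Q(\lambda)+1 .$$
Statement 3 now gives, for all admissible $\lambda$,
$$|\xi(\lambda)|\le tQ(\lambda)+CJ\sqrt M.\tag{33}$$

The residual sum of squares $U=\|\boldsymbol y-\boldsymbol y_\lambda\|^2$ satisfies
$$U+2\sigma^2\operatorname{df}=\|\boldsymbol\varepsilon\|^2+Q-2\xi.\tag{34}$$
Since $M\le N^{1/3}$, this implies $|U-\sigma^2N|\le C(\sqrt{N\log N}+Q)$. Expanding the denominator of (31), we find
$$|N\,\mathrm{GCV}-U-2\sigma^2\operatorname{df}|\le C\frac MN|U-\sigma^2N|+C\frac{M^2}{N^2}U\le C+CtQ .$$
Combining this with (33) and (34) gives
$$\big|N\,\mathrm{GCV}(\lambda)-\|\boldsymbol\varepsilon\|^2-Q(\lambda)\big|\le CtQ(\lambda)+CJ\sqrt M$$
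for all admissible $\lambda$. The term $\|\boldsymbol\varepsilon\|^2$ does not depend on $\lambda$. Therefore
$$Q(\hat\lambda)\le(1+Ct)\min_\Lambda Q+CJ\sqrt M .$$

It remains to treat the exceptional event. The map $\boldsymbol y\mapsto\boldsymbol y_\lambda$ is $1$-Lipschitz and fixes the origin, so $Q(\hat\lambda)\le(\|\boldsymbol y\|+\|\boldsymbol f\|)^2$. This bound has second moment at most $CN^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C$ to $\mathrm EQ(\hat\lambda)$. □

**Corollary 2**

1. *Let $\hat\lambda$ minimize GCV over the global thresholds in $[\log N,N]$. For every $\alpha>p$ and every non-degenerate $f\in\mathcal F(\alpha)$,*
$$\mathrm ER(\hat\lambda)\le(1+o(1))\min_{\lambda\ge0}\mathrm ER(\lambda).$$
2. *Let $\hat\lambda$ minimize GCV over all admissible vectors. Then the rate (29) is attained for every $\alpha>p$, without knowledge of $\alpha$, $A$, $K$ or $\sigma$.*

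**Proof:**
In the first case, Theorem 3 and (19) show that $\lambda^*\in[\log N,N]$. By (22), the remainder in (32) is negligible, because $1/(4p+2)<1/(2p+2)$.

In the second case, the thresholds (30), taken with smoothness $\bar\alpha$, are admissible. The remainder is negligible for the same reason. □

## 7 Conclusion

The $\sqrt{\log N}$ behavior of the minimum risk threshold does not survive cycle spinning. For non-degenerate signals whose pieces are smoother than the number of vanishing moments, the best soft threshold grows like a power of $N$, and the risk is polynomially smaller than the ideal risk in each of the averaged bases. The largest possible gain over piecewise smooth classes is half a derivative. Minimizing the error of the coefficients misses this gain, while GCV on the reconstruction attains it.

These results compare procedures that use the same filter, and a filter with more vanishing moments remains another way to improve the rate. They also give orders of magnitude only, so they do not say at which sample size the power law overtakes the universal threshold.
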